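# "How far is my empirical distribution?" A second moment is enough

Claude

*Autonomous unpublished manuscript*

## Abstract

Maillard, Mann and Mannor (2014) base their hardness measure for Markov Decision Processes (MDPs) on a concentration inequality for the dual of the *distribution-norm*. As stated, that inequality is false: two tosses of a fair coin violate it. We give an elementary proof of the inequality, with its original constants, for every distribution for which it holds at all sample sizes and confidence levels. These include all distributions whose largest mass is at least $8/7$ times the smallest non-zero one. For the other distributions, the same proof gives the inequality with one constant changed, and the new constant is the best possible. The argument conditions on the bad event and computes a second moment. It uses neither a concentration theorem nor a moment generating function.

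## 1 Introduction

How much machinery does it take to show that an empirical distribution $\widehat p_n$ is close to the true distribution $p$ in the dual distribution-norm? Suppose that $p$ has $K$ non-zero masses, the largest being $p_{(1)}$ and the smallest $p_{(K)}$. Consider the claim that, for all $n\geq1$ and $\delta\in(0,1)$, with probability higher than $1-\delta$,

$$
\|\widehat p_n-p\|_{\star,p}\;\leq\;\min\left\{\sqrt{\frac1{p_{(K)}}-1},\ \sqrt{\frac{K-1}{n}}+2\sqrt{\frac{(2n-1)\ln(1/\delta)}{n^2}\,c}\right\}. \tag{1}
$$

The main result of Maillard et al. (2014), their Theorem 1, is this claim with $c$ equal to

$$
\Delta=\frac1{p_{(K)}}-\frac1{p_{(1)}} .
$$

It cannot hold for every $p$. Take $p=(1/2,1/2)$, $n=2$ and $\delta=1/4$. Then $\Delta=0$ and the right side of (1) is $1/\sqrt2$. With probability $1/2$ the two observations agree, and the left side is then $1$. Our aim is therefore a simple proof that covers every $p$ for which the theorem is true, and makes the smallest correction for the others.

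**Previous work** The original argument applies an inequality for self-bounding functions (Maurer and Pontil, 2009), which rests on the entropy method, to the squared norm. Its Lemma 2 asserts that changing one observation lowers the squared norm by at most $(2n-1)\Delta/n^2$. This step fails: in the example above, the squared norm drops from $1$ to $0$. We are not aware of a published correction.

The simplest alternative we know is the standard treatment of averages in a Hilbert space (see, e.g., Rahimi and Recht, 2008). One bounds the mean of the norm and quotes the inequality of McDiarmid (1989), obtaining $\sqrt{(K-1)/n}+\sqrt{\ln(1/\delta)/(np_{(K)})}$. This is short because the quoted theorem contains the work: a Doob martingale, Hoeffding's lemma and an optimized Chernoff bound. It has good constants far from the uniform distribution, but it misses some distributions for which the original theorem is true (Section 3.1). The Hoeffding-type inequality of Pinelis (1994), revisited by Juškevičius and Šileikis (2026), also uses exponential moments, and it does not retain the term $\sqrt{(K-1)/n}$.

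We borrow two ideas. Conditioning on a rare event and measuring the effect by relative entropy is due to Csiszár (1984) and, together with the chain rule, to Marton (1986). Balsubramani (2020) gives a recent account of Csiszár's technique. Writing the conditioned process as a martingale plus a drift, whose energy is bounded by the entropy, is a discrete form of the construction of Föllmer (1985), which Lehec (2013) used to prove Gaussian inequalities. The comparisons between $\chi^2$-divergence and relative entropy that we need are also known (see Sason and Verdú, 2015, 2016), and we reprove them.

**Contributions** We show that these ideas reduce (1) to expanding a square and applying the Cauchy–Schwarz inequality. The result is (1) with $c=\max\{\Delta,\kappa/8\}$, where $\kappa\leq1/p_{(K)}$ is the largest ratio of the $\chi^2$-divergence from $p$ to the relative entropy from $p$. We also show that no $c<\kappa/8$ is valid. Hence the original theorem holds for $p$ exactly when $\kappa\leq8\Delta$, and in that case our theorem gives it unchanged.

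**Outline** Section 2 identifies the dual norm (Lemma 1) and proves the concentration inequality (Theorem 1). Section 3, which the proof does not need, shows that the correction is optimal and discusses its effect on confidence sets. Appendix A proves the three lemmas, in a few lines each.

## 2 The dual norm and relative entropy

States of zero mass are never observed, so we take $p$ to be a positive probability vector on $\{1,\dots,K\}$. If $K=1$ then $\widehat p_n=p$, so we assume $K\geq2$. For a function $f$ with $\sum_s p_sf_s=0$, the distribution-norm is $\|f\|_p=(\sum_s p_sf_s^2)^{1/2}$. Its dual is

$$
\|h\|_{\star,p}=\sup\Big\{\sum_s f_sh_s\ :\ \sum_s p_sf_s=0,\ \|f\|_p=1\Big\}.
$$

We work with the inner product $\langle x,y\rangle=\sum_s x_sy_s/p_s$ and its Euclidean norm $\|\cdot\|$. For a probability vector $q$, the quantity $\|q-p\|^2$ is the $\chi^2$-divergence. We compare it with the relative entropy $\mathrm{KL}(q,p)=\sum_s q_s\ln(q_s/p_s)$ through

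$$
\kappa=\sup_{q\neq p}\frac{\|q-p\|^2}{\mathrm{KL}(q,p)} .
$$

### 2.1 A concentration inequality by conditioning

Let $\widehat p_n$ be the empirical distribution of i.i.d. observations $X_1,\dots,X_n$ with law $p$. The first lemma settles the first term of the minimum in (1), and shows that $\kappa\leq1/p_{(K)}$.

**Lemma 1** *Every probability vector $q$ on $\{1,\dots,K\}$ satisfies*

$$
\|q-p\|_{\star,p}^2=\|q-p\|^2\leq\min\left\{\frac1{p_{(K)}}-1,\ \frac{\mathrm{KL}(q,p)}{p_{(K)}}\right\}.
$$

**Theorem 1 (Main result)** *Let $c\geq\max\{\Delta,\kappa/8\}$. For all $n\geq1$ and $\delta\in(0,1)$, inequality (1) holds with probability higher than $1-\delta$.*

One need not compute $\kappa$ to use the theorem, since $c=\max\{\Delta,1/(8p_{(K)})\}$ is always allowed. This equals the original constant $\Delta$ as soon as $p_{(1)}\geq\frac87p_{(K)}$.

**Proof** Put $d=K-1$, $t=\ln(1/\delta)$, $\alpha=(n-1)/n$ and $v=d+(1-\delta)\Delta$. We first show that, with probability higher than $1-\delta$,

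$$
n\|\widehat p_n-p\|^2\;\leq\;F\overset{\text{def}}{=}v+\sqrt{2\alpha v\kappa t}+\alpha\kappa t . \tag{2}
$$

Let $A$ be the set of samples violating (2), and suppose that $\mathbb P(A)\geq\delta$. Write $\mathbb P_A$ and $\mathbb E_A$ for probability and expectation given $A$. Let $q_i$ be the law of $X_i$ given $X_1,\dots,X_{i-1}$ under $\mathbb P_A$. With $e_s$ the point mass at $s$, set

$$
\xi_i=e_{X_i}-p,\qquad m_i=q_i-p=\mathbb E_A[\xi_i\mid X_1,\dots,X_{i-1}].
$$

Conditioning creates the drifts $m_i$ and changes the size of the steps $\xi_i$. The next two lemmas bound these effects. The first comes from the chain rule, and the second from the law of total expectation.

**Lemma 2** *The drifts satisfy $\sum_{i=1}^n\mathbb E_A\|m_i\|^2\leq\kappa t$.*

**Lemma 3** *Each step satisfies $\mathbb E_A\|\xi_i\|^2\leq v$.*

Under $\mathbb P_A$, the sequence $W_k=\xi_1+\sum_{i=2}^k(\xi_i-m_i)$, $k\geq1$, is a martingale. Its summands are orthogonal, and centering does not increase a second moment, so $\mathbb E_A\|W_k\|^2\leq kv$. Since $m_i$ depends only on $X_1,\dots,X_{i-1}$, we also have $\mathbb E_A\langle W_n,m_i\rangle=\mathbb E_A\langle W_{i-1},m_i\rangle$. Now expand the square of $n(\widehat p_n-p)=W_n+\sum_{i=2}^nm_i$ and apply Cauchy–Schwarz to the last two terms:

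$$
\begin{aligned}
n^2\,\mathbb E_A\|\widehat p_n-p\|^2
&=\mathbb E_A\|W_n\|^2+2\sum_{i=2}^n\mathbb E_A\langle W_{i-1},m_i\rangle+\mathbb E_A\Big\|\sum_{i=2}^nm_i\Big\|^2\\
&\leq nv+2\sqrt{\frac{n(n-1)}2\,v}\,\sqrt{\kappa t}+(n-1)\kappa t\;=\;nF .
\end{aligned}
$$

This is impossible, because $n\|\widehat p_n-p\|^2>F$ everywhere on $A$. Hence $\mathbb P(A)<\delta$, which proves (2).

It remains to match the constants of (1). By Lemma 1, it suffices to check that $\sqrt F\leq\sqrt d+r$, where $r=2\sqrt{(1+\alpha)ct}$. We use $1-\delta=\int_0^te^{-x}\,\mathrm dx\leq\min\{t,\sqrt{t/2}\}$, the second bound being Cauchy–Schwarz.

If $\kappa\leq3c$, then

$$
\sqrt F\leq\sqrt v+\sqrt{\alpha\kappa t}\leq\sqrt d+\big(1+\sqrt{3\alpha}\big)\sqrt{ct}\leq\sqrt d+r ,
$$

since $(1+\sqrt{3\alpha})^2\leq4(1+\alpha)$.

If $\kappa>3c$, then $\kappa\leq1/p_{(K)}\leq K+\Delta\leq2d+\kappa/3$, so $\kappa\leq3d$ and $c\leq d$. Together with $\kappa\leq8c$, this gives

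$$
v\leq d+\sqrt{dct/2},\qquad v\kappa\leq d\kappa+c\kappa\leq11dc,\qquad\alpha\kappa t\leq r^2 .
$$

Therefore

$$
F\leq d+\big(\sqrt{1/2}+\sqrt{22\alpha}\big)\sqrt{dct}+r^2\leq(\sqrt d+r)^2,
$$

since $(\sqrt{1/2}+\sqrt{22\alpha})^2\leq8+22\alpha\leq16(1+\alpha)$. $\qquad\square$

**Note** The probabilistic argument ends with (2), which is at least as tight as the second term of (1) and can be used directly. It has the shape of the bound of Laurent and Massart (2000) for a $\chi^2$ variable with $d$ degrees of freedom, which corresponds to $v=d$, $\kappa=2$ and $\alpha=1$.

## 3 Validity of the original bound

We now show that Theorem 1 departs from the original statement only where it must.

### 3.1 "Flat" distributions and counterexamples

**Proposition 1** *Fix $p$ and $c\geq0$. If (1) holds with probability higher than $1-\delta$ for all $n$ and $\delta$, then $c\geq\kappa/8$. Consequently, Theorem 1 of Maillard et al. (2014) holds for $p$ if and only if $\kappa\leq8\Delta$. When it fails, $\kappa/8$ is the smallest valid replacement for $\Delta$.*

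**Proof** Let $q$ be a rational probability vector, and let $n$ run through the integers for which $nq$ has integer entries. The standard estimate for the probability of a type (Cover and Thomas, 2006, Theorem 11.1.4) states that

$$
\mathbb P(\widehat p_n=q)\geq\delta_n\overset{\text{def}}{=}(n+1)^{-K}e^{-n\,\mathrm{KL}(q,p)} .
$$

Any event of probability higher than $1-\delta_n$ meets $\{\widehat p_n=q\}$. So $\|q-p\|$ is at most the right side of (1) with $\delta=\delta_n$. Letting $n\to\infty$ gives $\|q-p\|^2\leq8c\,\mathrm{KL}(q,p)$. By continuity this holds for all $q$, so $\kappa\leq8c$. The other claims follow from Theorem 1. $\qquad\square$

The next estimate locates the threshold.

**Proposition 2** *Let $M=1/p_{(K)}$. Then $\kappa\geq(M-1)/\ln M$. If $M>e$, then also $\kappa\leq M/(\ln M-1)$.*

The proof is in Appendix B. The lower bound exceeds $1$, so the original theorem fails whenever $\Delta\leq1/8$. For each $K\geq2$, this is a whole neighborhood of the uniform distribution. The upper bound shows that, for $M>e$, the original theorem holds whenever $\Delta\geq M/(8\ln M-8)$.

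This allows a comparison with bounded differences. Changing an observation from $s$ to $s'\neq s$ moves $\widehat p_n$ by $n^{-1}\sqrt{1/p_s+1/p_{s'}}$ in norm, and the largest such move exceeds $\sqrt M/n$. With these increments, McDiarmid's inequality has a deviation term of at least $\sqrt{M\ln(1/\delta)/(2n)}$. This is larger than the original deviation term whenever $\Delta<M/16$. For example, if $K\geq40$ and $p_{(K)}/p_{(1)}=0.95$, then $M\geq40$ and $\Delta=M/20$. The original inequality is then true and follows from Theorem 1, but the bounded-differences argument does not give it.

### 3.2 The confidence sets of UCRL

Maillard et al. (2014) use (1) to define the plausible transition kernels in a variant of the **UCRL** algorithm (their condition (4)). The radius in that condition can be repaired by replacing $\Delta$ with $\max\{\Delta,1/(8p_{(K)})\}$.

Suppose that all non-zero transition probabilities are at least $p_0$. For $K\geq2$, the new constant is then at most $1/p_0-1$. This is the upper estimate that their regret analysis already substitutes for $\Delta$, so that estimate survives the repair. We have not checked the remaining steps of that analysis.

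## 4 Discussion and conclusion

The dual distribution-norm is Euclidean, and this makes its concentration elementary. Conditioning on an event of probability $\delta$ adds a drift of total energy at most $\kappa\ln(1/\delta)$, and orthogonality controls the rest.

The proof also explains what the original statement missed. The spread $\Delta$ bounds how much conditioning can lengthen the steps, while $\kappa$ bounds how much it can align them. Under a uniform distribution all steps have the same length, but they can still be aligned.

Our optimality claim concerns a constant $c$ that is valid for all $n$ and $\delta$ at once. When $\kappa>8\Delta$, the original inequality may still hold for particular pairs $(n,\delta)$, and we have not classified these.

## A Proofs regarding the concentration inequality

### A.1 Proof of Lemma 1

Let $h=q-p$, which we may assume is non-zero. For centered $f$, Cauchy–Schwarz gives $\sum_sf_sh_s\leq\|f\|_p\|h\|$, with equality for the centered function $f_s=h_s/p_s$. Hence

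$$
\|h\|_{\star,p}^2=\|h\|^2=\sum_s\frac{q_s^2}{p_s}-1\leq\frac1{p_{(K)}}-1 .
$$

(The original definition also asks that $f$ vanish nowhere on the support. Such $f$ are dense among centered functions, so the supremum is the same.)

The entries of $h$ sum to zero, so $|h_s|\leq\|h\|_1/2$ for every $s$. Thus

$$
p_{(K)}\|h\|^2\leq\sum_sh_s^2\leq\tfrac12\|h\|_1^2\leq\mathrm{KL}(q,p).
$$

The last step is Pinsker's inequality. For completeness, Taylor's formula for $x\mapsto\mathrm{KL}(p+xh,p)$ reads

$$
\mathrm{KL}(q,p)=\int_0^1(1-x)\sum_s\frac{h_s^2}{p_s+xh_s}\,\mathrm dx , \tag{3}
$$

and the sum is at least $\|h\|_1^2$ by Cauchy–Schwarz. $\qquad\square$

### A.2 Proof of Lemma 2

On $A$, the $\mathbb P_A$-probability of the observed sample equals both $\prod_iq_i(X_i)$ and $\mathbb P(A)^{-1}\prod_ip_{X_i}$. Taking logarithms and expectations gives

$$
\sum_{i=1}^n\mathbb E_A\,\mathrm{KL}(q_i,p)=\mathbb E_A\sum_{i=1}^n\ln\frac{q_i(X_i)}{p_{X_i}}=\ln\frac1{\mathbb P(A)}\leq t .
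$$

By the definition of $\kappa$, we have $\|m_i\|^2\leq\kappa\,\mathrm{KL}(q_i,p)$. $\qquad\square$

### A.3 Proof of Lemma 3

The variable $Y=\|\xi_i\|^2=1/p_{X_i}-1$ has mean $d$ under $\mathbb P$, and its values lie in an interval of length $\Delta$. If $\mathbb P(A)=1$, then $\mathbb E_AY=d\leq v$. Otherwise,

$$
\mathbb E_AY-d=\big(1-\mathbb P(A)\big)\big(\mathbb E_AY-\mathbb E_{A^c}Y\big)\leq(1-\delta)\Delta .\qquad\square
$$

## B Proof of Proposition 2

For the lower bound, let $q$ be the point mass at a least likely state. Then $\|q-p\|^2=M-1$ and $\mathrm{KL}(q,p)=\ln M$.

For the upper bound, insert $p_s+xh_s\leq p_s+x\leq p_s(1+xM)$ in (3). Since $x/(1+xM)\leq1/M$, every $q\neq p$ satisfies

$$
\frac{\mathrm{KL}(q,p)}{\|q-p\|^2}\geq\int_0^1\frac{1-x}{1+xM}\,\mathrm dx\geq\frac{\ln(1+M)-1}{M}\geq\frac{\ln M-1}{M}.\qquad\square
$$
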